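\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}_{\mathcal{O}}}

\title[Null controllability of stochastic degenerate equations]
{A Short Proof of Null Controllability for One-Dimensional Linear
Stochastic Degenerate Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the two null controllability theorems of Baroun,
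Fadili, Khchine and Maniar for linear stochastic parabolic equations on
$(0,1)$. The diffusion coefficient $a$ is weakly or strongly degenerate at $0$,
with $xa'\leqslant Ka$ for some $K<2$. The first theorem concerns a backward
equation with one localized control and bounded adapted coefficients, that of
the martingale component being Lipschitz in space. The second concerns a forward
equation with weighted sources, controlled locally in the drift and everywhere
in the diffusion. Both follow from one inequality for functions of $x$ alone and
It\^o's formula for a quadratic form. The proof uses no pointwise stochastic
identity, no Caccioppoli inequality and no Hardy--Poincar\'e inequality.
\end{abstract}
\maketitle

\section{Introduction and main results}

Null controllability of a parabolic equation with time-dependent potentials is
usually obtained from a Carleman estimate. For an equation that is both
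degenerate and stochastic, the derivation tends to be long. One expands a
pointwise identity between stochastic differentials, examines its traces at the
degenerate endpoint, and then removes a local gradient term by a second weighted
estimate.

The aim of this paper is to shorten that derivation. For a suitable multiplier,
all the positivity that is needed comes from one stationary inequality, which is
proved by the product rule. The inequality serves for both kinds of degeneracy
and both directions of time. It yields the two controllability theorems of
Baroun, Fadili, Khchine and Maniar \cite{BFKM}.

Fix $T>0$ and a nonempty open set $\cO\subset(0,1)$, and put
$Q_T=(0,T)\times(0,1)$. Let $W$ be a real Brownian motion on a complete
probability space, with augmented natural filtration $(\cF_t)$. In particular,
$\cF_0$-measurable data are deterministic. Adapted processes are taken to be
progressively measurable, and $\LL=L^2_{\cF}(0,T;L^2(0,1))$ is the Hilbert space
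of square integrable adapted processes. The backward equation, with control $v$,
is
\begin{equation}\label{BSDE}\tag{BSDE}
\begin{cases}
dz+\big[(az_x)_x+bz+ck\big]dt=\one v\,dt+k\,dW&\text{in }Q_T,\\
z(T)=z_T .
\end{cases}
\end{equation}
The forward equation, with controls $h$ and $H$, is
\begin{equation}\label{FSDE2}\tag{FSDE2}
\begin{cases}
dy=\big[(ay_x)_x+F+\one h\big]dt+(G+H)\,dW&\text{in }Q_T,\\
y(0)=y_0 .
\end{cases}
\end{equation}
We always assume that
\begin{equation}\label{hyp}
a\in C([0,1])\cap C^1((0,1]),\quad a(0)=0,\quad
a>0\ \text{ and }\ xa'\leqslant Ka\ \text{ on }(0,1],
\end{equation}
and that one of the following holds.
\begin{itemize}
\item[(WD)] Weak degeneracy: $0\leqslant K<1$. The boundary conditions for all
equations are then $u(0)=u(1)=0$.
\item[(SD)] Strong degeneracy: $1\leqslant K<2$ and $a\in C^1([0,1])$. The
boundary conditions are then $(au_x)(0)=u(1)=0$.
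\end{itemize}
By \eqref{hyp}, $a/x^K$ is nonincreasing, so $a\geqslant a(1)x^K$. Hence $x^2/a$
is bounded and $x/a$ is integrable.

Carleman weights that are singular in time go back to Fursikov and Imanuvilov
\cite{FI}. They were adapted to degenerate equations in \cite{ACF,CMV} and to
stochastic equations in \cite{BRT,TZ}. Liu and Yu \cite{LY} combined the two
features for $a=x^\alpha$, and \cite{BFKM} applies their weighted identity to
general $a$. The closest later work is that of Yu and Zhang \cite{YZ}. They treat
only $a=x^\alpha$, but allow Lipschitz nonlinearities, and thus a merely bounded
$c$, which we do not consider. They too start from a pointwise stochastic
identity that contains four derivatives of the weight and leaves a local gradient
term. For the backward equation they add a weighted estimate of the martingale
component and a fixed point argument. L\"u and Wang \cite{LW} deduce
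controllability of forward equations from samplewise deterministic
controllability, which they take as an input.

Our proof is still a Carleman argument, with the weight of \cite{BFKM}. The
savings come from three points.
\begin{enumerate}
\item The zeroth-order coefficient of the multiplier is detached from the weight
and made large inside $\cO$. The gradient term is then positive on the whole
interval, so no Caccioppoli inequality is needed.
\item We differentiate a single three-term flux in $x$. Its most singular trace at
$0$ has a favourable sign and is discarded. No derivative of $a$ beyond the first
occurs.
\item The direction of time enters only through a sign. One computation therefore
replaces the two Carleman estimates of \cite{BFKM}. The controls then come from
the Riesz theorem, without penalization or weak limits.
\end{enumerate}

Several ingredients are borrowed. Differentiating the quadratic form of the
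symmetric part of a conjugated operator is the commutator method of
\cite{EKPV,Ph}, used with noise in \cite{FZ}. The multiplier is of Rellich type,
as for degenerate waves in \cite{ACL}. A free zeroth-order coefficient appears in
the identity of \cite{TZ}. Our choice of it builds into the multiplier the
classical step of testing against a cut-off of the solution (see \cite{FG}).
Inequality \eqref{heis} below, a form of Heisenberg's inequality, and the
spectral truncation are both used in \cite{YZ} for $a=x^\alpha$. The passage from
observability to control is the usual duality argument.

The first result is \cite[Theorem 1.1]{BFKM}.

\begin{theorem}\label{thm1}
Assume \eqref{hyp} and \textup{(WD)} or \textup{(SD)}. Let $b$ and $c$ be bounded
adapted processes with values in $L^\infty(0,1)$ and $W^{1,\infty}(0,1)$,
respectively. For each $z_T\in L^2(\Omega,\cF_T;L^2(0,1))$ there is $v\in\LL$
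such that the solution of \eqref{BSDE} satisfies $z(0)=0$, and
$\|v\|_{\LL}^2\leqslant C\,\E\|z_T\|_{L^2(0,1)}^2$.
\end{theorem}

The second result involves the weights of \cite{BFKM}. Fix an interval
$[a_1,b_1]\subset\cO$ and $\xi\in C^3([0,1];[0,1])$ with $\xi=1$ on $[0,a_1]$ and
$\xi=0$ on $[b_1,1]$. Take $\lambda>0$ so large that $2\lambda x^2-2a+xa'>0$ on
$[b_1,1]$. With $\rho(x)=\int_x^1\zeta/a(\zeta)\,d\zeta$ and a constant
$d\geqslant\rho(0)$, set
\begin{equation}\label{weights}
\beta=\xi\,\big(d-\rho(0)+\rho\big)+(1-\xi)\big(e^{2\lambda\rho(0)}-e^{\lambda\rho}\big),
\qquad \theta(t)=\frac1{t^4(T-t)^4}.
\end{equation}
The function $\beta$ is continuous and positive on $[0,1]$. Let
$\chi\in C^\infty([0,T];[0,1])$ vanish on $[0,T/2]$ and equal $1$ on $[3T/4,T]$.
For $s>0$ put
\[
\bar\theta=(1-\chi)(2/T)^8+\chi\theta,\qquad \tau=s\theta,\qquad
\bar\tau=s\bar\theta .
\]

\begin{theorem}\label{thm2}
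Assume \eqref{hyp} and \textup{(WD)} or \textup{(SD)}. There is $s_0$ such that
the following holds for every $s\geqslant s_0$. Let $y_0\in L^2(0,1)$, and let
$F,G\in\LL$ satisfy
\[
\|(F,G)\|_{\mathcal S_s}^2:=\E\int_{Q_T}e^{2\bar\tau\beta}
\Big(\bar\tau^{-3}\frac a{x^2}F^2+\bar\tau^{-2}G^2\Big)dx\,dt<\infty .
\]
Then there are $h,H\in\LL$, with $h=0$ outside $\cO$, for which the solution of
\eqref{FSDE2} satisfies $y(T)=0$ almost surely and
\begin{equation}\label{cost}
\E\int_{Q_T}e^{2\bar\tau\beta}\big(y^2+\bar\tau^{-3}h^2+\bar\tau^{-2}H^2\big)dx\,dt
\leqslant C_s\Big(\|y_0\|_{L^2(0,1)}^2+\|(F,G)\|_{\mathcal S_s}^2\Big).
\end{equation}
\end{theorem}

Since $a/x^2\geqslant a(1)$, this contains \cite[Theorem 1.2]{BFKM}, where $y_0$
is measured by $\int_0^1ax^{-2}y_0^2\,dx$. For $a=x^\alpha$, unweighted initial
data are already allowed in \cite{YZ}. Two further hypotheses of \cite{BFKM} are
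not needed: the Lipschitz continuity of $b$, and a monotonicity condition near $0$
in case (SD). We also avoid the Hardy--Poincar\'e inequality
$\int_0^1 ax^{-2}u^2dx\leqslant C\int_0^1 au_x^2dx$ used there. It fails for the
admissible coefficient $a(x)=x$, as $u=1-x$ shows.

Section \ref{s2} fixes the functional setting, and Section \ref{s3} contains the
Carleman estimate. Theorems \ref{thm1} and \ref{thm2} are proved in Sections
\ref{s4} and \ref{s5}. Constants $C$ never depend on the solution or on its
initial, final or source data. In Section \ref{s3} they are also independent of
$s$ and $t$.

\section{Preliminaries}\label{s2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and
norm of $L^2(0,1)$, and $\|\cdot\|_{\cO}$ for the norm of $L^2(\cO)$. Let $H^1_a$
consist of the $u\in L^2(0,1)$ that are locally absolutely continuous on $(0,1]$
and satisfy $\sqrt a\,u_x\in L^2(0,1)$, $u(1)=0$ and, in case (WD), $u(0)=0$. Set
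\[
H^2_a=\{u\in H^1_a:\ au_x\in H^1(0,1)\},\qquad \cM u=(au_x)_x .
\]
These are Hilbert spaces, with $\|u\|_{H^1_a}^2=\|u\|^2+\|\sqrt a\,u_x\|^2$ and
$\|u\|_{H^2_a}^2=\|u\|_{H^1_a}^2+\|\cM u\|^2$. Recall that
\begin{equation}\label{green}
\lim_{x\to0}(au_xw)(x)=0\qquad(u\in H^2_a,\ w\in H^1_a).
\end{equation}
In case (WD) this holds because $w(0)=0$. In case (SD) we have $a\leqslant Cx$ and
$(au_x)^2/a\in L^1$, so $(au_x)(0)=0$ and $|au_x|\leqslant\|\cM u\|\sqrt x$. The
limit exists since $(au_xw)_x\in L^1$, and a nonzero limit would contradict
$w\in L^2$. From now on the two cases are not distinguished.

By \eqref{green}, $-\cM$ with domain $H^2_a$ is the self-adjoint operator of the
closed form $\int_0^1au_xw_x\,dx$ on $H^1_a$. The spectral projections
$\Pi_n=\mathbf 1_{[-n,0]}(\cM)$ are contractions that converge strongly to the
identity, both in $L^2(0,1)$ and in $H^1_a$. The range of $\Pi_n$ is invariant
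under $\cM$, and the norms of $L^2(0,1)$ and $H^2_a$ are equivalent on it.

Let $\VV=L^2_{\cF}(0,T;H^1_a)$. All our equations have the form
\begin{equation}\label{gen}
dy=(\sigma\cM y+f)\,dt+g\,dW,\qquad \sigma\in\{1,-1\},\quad f,g\in\LL .
\end{equation}
A solution is an element of $\VV\cap L^2_{\cF}(\Omega;C([0,T];L^2(0,1)))$ that
satisfies the equation in the dual of $H^1_a$. We use the standard linear theory
(see \cite{LZ}). With square integrable data and bounded adapted zeroth-order
coefficients, the forward problem ($\sigma=1$, $y(0)$ given) and the backward
problem ($\sigma=-1$, $y(T)$ given, $g\in\LL$ part of the unknown) have unique
solutions. It\^o's formula gives
\begin{equation}\label{energy}
\frac d{dt}\E\|y\|^2=\E\big[-2\sigma\|\sqrt a\,y_x\|^2+2\langle f,y\rangle+\|g\|^2\big].
\end{equation}
If $(y,f,g)$ solves \eqref{gen} with $\sigma=1$ and $(z,f_1,g_1)$ solves it with
$\sigma=-1$, it also gives
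\begin{equation}\label{dual}
\E\langle y(T),z(T)\rangle-\langle y(0),z(0)\rangle
=\langle f,z\rangle_{\LL}+\langle y,f_1\rangle_{\LL}+\langle g,g_1\rangle_{\LL}.
\end{equation}

\section{Carleman estimate for forward and backward stochastic degenerate equations}\label{s3}

We take $s\geqslant\max\{1,(T/2)^8\}$. Then \eqref{weights} gives
\begin{equation}\label{tau}
\tau\geqslant s(2/T)^8\geqslant1,\qquad |\dot\tau|+|\ddot\tau|\leqslant C\tau^{3/2}.
\end{equation}
For $u\in H^1_a$ and fixed $t$, define
\[
e(u)=au_x^2+\tau^2\frac{x^2}a\,u^2,\qquad \cE(u)=\int_0^1e(u)\,dx .
\]
We have $2\tau x|uu_x|\leqslant e(u)$ and
$\int_\varepsilon^1u^2dx=-\varepsilon u(\varepsilon)^2-2\int_\varepsilon^1xuu_x\,dx$.
Therefore
\begin{equation}\label{heis}
\tau\|u\|^2\leqslant\cE(u).
\end{equation}

Put $q=-a\beta'$ and $\gamma=2q'-qa'/a$. By \eqref{weights},
\begin{align*}
q&=x, & \gamma&=2-xa'/a\geqslant2-K &&\text{on }(0,a_1],\\
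q&=-\lambda xe^{\lambda\rho}, &
\gamma&=\lambda e^{\lambda\rho}\,(2\lambda x^2-2a+xa')/a>0 &&\text{on }[b_1,1].
\end{align*}
The function $q$ is $C^1$ on $[0,1]$ and $C^2$ outside $[a_1,b_1]$. It satisfies
$q(1)<0$ and $q^2\leqslant Cx^2\leqslant Ca$. Moreover, for some $\delta>0$,
\begin{equation}\label{gamma}
\gamma\geqslant\delta\quad\text{and}\quad\gamma q^2\geqslant\delta x^2
\qquad\text{on }(0,1]\setminus[a_1,b_1].
\end{equation}

We now compensate for the lack of a sign on $[a_1,b_1]$. Take
$\eta\in C_c^\infty(\cO;[0,1])$ equal to $1$ near $[a_1,b_1]$, and set
\[
r=(1-\eta)q'+N\eta,\qquad \kappa=r-q'=\eta\,(N-q').
\]
Then $r\in C^1([0,1])$, $r=1$ near $0$, and $\kappa$ is bounded and supported in
$\cO$. We fix the constant $N\geqslant\max q'$ so large that
\begin{equation}\label{kappa}
\gamma+\kappa\geqslant\delta\qquad\text{on all of }(0,1].
\end{equation}
Finally, for $\sigma=\pm1$, let
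\[
V=\tau^2\frac{q^2}a-\sigma\dot\tau\beta,\qquad Su=\cM u+Vu,\qquad Bu=2qu_x+ru .
\]
Note that $|V|\leqslant C\tau^2$, and that $Su,Bu\in L^2(0,1)$ for $u\in H^2_a$.

\begin{lemma}\label{lem}
For all large $s$, all $t\in(0,T)$ and all $u\in H^2_a$,
\[
-2\langle Su,Bu\rangle\geqslant\delta\,\cE(u)-C\tau^2\|u\|_{\cO}^2 .
\]
\end{lemma}

\begin{proof}
The flux $\Phi=qau_x^2+qVu^2+rauu_x$ is locally absolutely continuous on $(0,1]$.
Writing its first term as $(q/a)(au_x)^2$, we find
\begin{align*}
(qau_x^2)_x&=2qu_x\,\cM u+(\gamma-q')\,au_x^2,\\
(qVu^2)_x&=2qu_x\,Vu+(q'V+qV_x)\,u^2,\\
(rauu_x)_x&=ru\,\cM u+rau_x^2+ar'uu_x .
\end{align*}
Since $qV_x=(\tau^2\gamma+\sigma\dot\tau)q^2/a$, the sum of these identities is
\[
\Phi_x-Su\,Bu=(\gamma+\kappa)\,au_x^2
+\Big(\tau^2\gamma\frac{q^2}a-\kappa V\Big)u^2
+\Big(\sigma\dot\tau\frac{q^2}a\,u^2+ar'uu_x\Big).
\]
By \eqref{gamma} and \eqref{kappa}, the first two terms on the right add up to at
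least $\delta e(u)-C\tau^2\one u^2$. By \eqref{tau} and the bound
$|q|+|ar'|\leqslant Cx$, the last term is at most $C\tau^{-1/2}e(u)$ in absolute
value. Hence, for large $s$ and every $\varepsilon\in(0,1)$,
\[
-\int_\varepsilon^1Su\,Bu\,dx\geqslant\frac\delta2\int_\varepsilon^1e(u)\,dx
-C\tau^2\|u\|_{\cO}^2+\Phi(\varepsilon)-\Phi(1).
\]
Here $\Phi(1)=q(1)a(1)u_x(1)^2\leqslant0$. Near $0$ we drop the nonnegative term
$xau_x^2$ and get $\Phi\geqslant xVu^2+auu_x$. As $u\in L^2$, there is a sequence
$\varepsilon_j\to0$ with $\varepsilon_ju(\varepsilon_j)^2\to0$. By \eqref{green},
$\liminf_j\Phi(\varepsilon_j)\geqslant0$, and the lemma follows.
\end{proof}

\begin{proposition}\label{carl}
There are $s_0$ and $C$ with the following property. Let $y$ solve \eqref{gen},
with $g\in\VV$ if $\sigma=1$. For $s\geqslant s_0$, put
$(u,\tilde f,\tilde g)=e^{-\tau\beta}(y,f,g)$. Then
\begin{equation}\label{carleq}
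\E\int_0^T\tau\,\cE(u)\,dt\leqslant
C\,\E\int_0^T\Big(\tau^3\|u\|_{\cO}^2+\|\tilde f\|^2+I_\sigma(\tilde g)\Big)dt,
\end{equation}
where $I_1(w)=\tau^{1/2}\cE(w)$ and $I_{-1}(w)=\tau^2\|w\|^2$.
\end{proposition}

\begin{proof}
Since $\min\beta>0$, each function $\tau^me^{-\tau\beta}$, $m\geqslant0$, is
bounded and tends to $0$ uniformly in $x$ as $t\to0$ or $t\to T$. Also
$a\beta'^2=q^2/a$ is bounded. For fixed $s$, both sides of \eqref{carleq} are thus
finite and continuous in $y\in\VV$, $f\in\LL$ and $g\in\VV$ (or $g\in\LL$ if
$\sigma=-1$). Applying $\Pi_n$ to \eqref{gen}, we may assume that $y,f,g$ take
values in the range of $\Pi_n$. Then $y$ is an It\^o process in $H^2_a$, and
$\E\sup_t\|y\|^2_{H^2_a}<\infty$.

Multiplication by $\beta$ is a bounded operator on $H^2_a$, because
\[
a(\beta w)_x=\beta aw_x-qw,\qquad \cM(\beta w)=\beta\cM w-2qw_x-q'w,
\qquad q^2\leqslant Ca .
\]
So $u$ is also an It\^o process in $H^2_a$ on compact subintervals of $(0,T)$. From
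\[
e^{-\tau\beta}\cM(e^{\tau\beta}u)=\cM u-\tau(2qu_x+q'u)+\tau^2\frac{q^2}a\,u
\]
we obtain
\[
du=\sigma\,(Su-\tau Bu+R)\,dt+\tilde g\,dW,\qquad R=\tau\kappa u+\sigma\tilde f .
\]

Apply It\^o's formula to $\langle Su,u\rangle$, a bounded symmetric form on $H^2_a$
that depends smoothly on $t$. The stochastic integral is a martingale, since
$\E\sup_t\|Su\|^2<\infty$ and $\tilde g\in\LL$. Moreover
$\E\langle Su,u\rangle\to0$ at both ends of $(0,T)$. After multiplication by
$\sigma$, this gives
\begin{multline}\label{ito}
0=\E\int_0^T\Big(-2\tau\langle Su,Bu\rangle+2\langle Su,Su+R\rangle\\
+\sigma\langle V_tu,u\rangle+\sigma\langle S\tilde g,\tilde g\rangle\Big)dt .
\end{multline}
Lemma \ref{lem} bounds the first term from below. For the second,
\[
2\langle Su,Su+R\rangle\geqslant-\tfrac12\|R\|^2
\geqslant-\|\tilde f\|^2-C\tau^2\|u\|_{\cO}^2 .
\]
For the third, \eqref{tau} gives $|V_t|\leqslant C\tau^{5/2}x^2/a+C\tau^{3/2}$, so
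that $|\langle V_tu,u\rangle|\leqslant C\tau^{1/2}\cE(u)$ by \eqref{heis}. For the
fourth, we have
\[
\langle Sw,w\rangle=\int_0^1(Vw^2-aw_x^2)\,dx,\qquad
-C\tau^{3/2}\leqslant V\leqslant C\tau^2 .
\]
Together with \eqref{heis}, this shows that
$\sigma\langle Sw,w\rangle\geqslant-CI_\sigma(w)$ for both signs. Thus \eqref{ito}
implies
\[
\E\int_0^T\big(\delta\tau-C\tau^{1/2}\big)\cE(u)\,dt\leqslant
C\,\E\int_0^T\Big(\tau^3\|u\|_{\cO}^2+\|\tilde f\|^2+I_\sigma(\tilde g)\Big)dt,
\]
with $C$ independent of $n$. For large $s$ we have
$C\tau^{1/2}\leqslant\delta\tau/2$, which proves \eqref{carleq}.
\end{proof}

\section{Controllability of the backward equation}\label{s4}

The equation adjoint to \eqref{BSDE} is
\begin{equation}\label{FSDE}\tag{FSDE}
dy=(\cM y+by)\,dt+cy\,dW,\qquad y(0)=y_0\in L^2(0,1).
\end{equation}

\begin{proposition}\label{obs}
Under the hypotheses of Theorem \ref{thm1}, the solutions of \eqref{FSDE} satisfy
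$\E\|y(T)\|^2\leqslant C\|\one y\|_{\LL}^2$.
\end{proposition}

\begin{proof}
Use Proposition \ref{carl} with $\sigma=1$, $f=by$ and $g=cy\in\VV$. As $b$, $c$ and
$c_x$ are bounded, \eqref{heis} gives
\[
\|bu\|^2+\tau^{1/2}\cE(cu)\leqslant C\tau^{1/2}\cE(u),
\]
with $C$ independent of $s$. Fix $s$ so large that this term is absorbed by the
left side of \eqref{carleq}. By \eqref{heis} again,
\[
\E\int_0^T\tau^2\|e^{-\tau\beta}y\|^2dt\leqslant
C\,\E\int_0^T\tau^3\|e^{-\tau\beta}y\|_{\cO}^2\,dt\leqslant C\|\one y\|_{\LL}^2 .
\]
The weight on the left has a positive lower bound for $T/4\leqslant t\leqslant3T/4$.
Finally, \eqref{energy} and Gronwall's lemma give
$\E\|y(T)\|^2\leqslant C\,\E\|y(t)\|^2$ for all $t\in[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The processes $\one y$, where $y$ solves \eqref{FSDE}, form a subspace of $\LL$. By
Proposition \ref{obs}, the linear form $\one y\mapsto\E\langle y(T),z_T\rangle$ is
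well defined on it and has norm at most $C(\E\|z_T\|^2)^{1/2}$. The Riesz theorem,
applied in the closure of this subspace, provides $v\in\LL$ with the same bound and
\[
\E\langle y(T),z_T\rangle=\langle y,\one v\rangle_{\LL}
\qquad\text{for all }y_0\in L^2(0,1).
\]
Let $(z,k)$ solve \eqref{BSDE} with this control. In \eqref{dual} the terms
containing $b$ and $c$ cancel, leaving
\[
\E\langle y(T),z_T\rangle-\langle y_0,z(0)\rangle=\langle y,\one v\rangle_{\LL}.
\]
Hence $\langle y_0,z(0)\rangle=0$ for every $y_0$, that is, $z(0)=0$.
\end{proof}

\section{Controllability of the forward equation with two controls}\label{s5}

Fix $s\geqslant s_0$, with $s_0$ as in Proposition \ref{carl}. Constants may now
depend on $s$.

\subsection{A weighted estimate for the backward equation}
For $f\in\LL$ and $z_T\in L^2(\Omega,\cF_T;L^2(0,1))$, let $(z,Z)$ solve
\begin{equation}\label{adj}
dz=(-\cM z+f)\,dt+Z\,dW,\qquad z(T)=z_T,
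\end{equation}
and set
\[
\Lambda=\Lambda(z_T,f)=e^{-\bar\tau\beta}\big(f,\ \bar\tau^{3/2}\one z,\ \bar\tau Z\big)\in\LL^3 .
\]

\begin{proposition}\label{obs2}
Every solution of \eqref{adj} satisfies
\begin{equation}\label{obs2eq}
\|z(0)\|^2+\E\int_{Q_T}\bar\tau^3\frac{x^2}a\,e^{-2\bar\tau\beta}z^2\,dx\,dt
\leqslant C\|\Lambda\|_{\LL^3}^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\bar\tau=\tau$ on $[3T/4,T)$. For $t\leqslant7T/8$, both $\bar\tau$ and
$e^{-\bar\tau\beta}$ lie between positive constants, while the functions
$\tau^me^{-\tau\beta}$ are bounded. Apply \eqref{carleq} to $z$, with $\sigma=-1$.
Its right side is then at most $C\|\Lambda\|_{\LL^3}^2$. Its left side controls the
part $t\geqslant3T/4$ of the integral in \eqref{obs2eq}. By \eqref{heis}, it also
controls $\E\int_{3T/4}^{7T/8}\|z\|^2dt$.

By \eqref{energy}, $\frac d{dt}\E\|z\|^2\geqslant-\E\|z\|^2-\E\|f\|^2$. Hence, for
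$t\leqslant3T/4\leqslant t'\leqslant7T/8$,
\[
\E\|z(t)\|^2\leqslant e^T\Big(\E\|z(t')\|^2+\E\int_0^{7T/8}\|f(\zeta)\|^2d\zeta\Big).
\]
Averaging in $t'$ gives $\E\|z(t)\|^2\leqslant C\|\Lambda\|_{\LL^3}^2$ on
$[0,3T/4]$. This bounds the remaining terms of \eqref{obs2eq}.
\end{proof}

\subsection{Construction of the controls}

\begin{proof}[Proof of Theorem \ref{thm2}]
For solutions of \eqref{adj}, consider the linear form
\[
\ell(z_T,f)=\langle y_0,z(0)\rangle+\langle F,z\rangle_{\LL}+\langle G,Z\rangle_{\LL}.
\]
By \eqref{obs2eq} and the Cauchy--Schwarz inequality,
$|\ell|\leqslant CD\|\Lambda\|_{\LL^3}$, where $D=\|y_0\|+\|(F,G)\|_{\mathcal S_s}$.
The Riesz theorem gives $p=(p_1,p_2,p_3)\in\LL^3$ with $\|p\|_{\LL^3}\leqslant CD$
and $\ell+\langle p,\Lambda\rangle_{\LL^3}=0$ for all $(z_T,f)$. Define
\[
(\widehat y,h,H)=e^{-\bar\tau\beta}\big(p_1,\ \bar\tau^{3/2}\one p_2,\ \bar\tau p_3\big)\in\LL^3 .
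\]
Then \eqref{cost} holds with $\widehat y$ in place of $y$, and
\[
\ell(z_T,f)+\langle\widehat y,f\rangle_{\LL}+\langle h,z\rangle_{\LL}+\langle H,Z\rangle_{\LL}=0 .
\]
Let $y$ solve \eqref{FSDE2} with these controls. By \eqref{dual},
\[
\E\langle y(T),z_T\rangle
=\ell(z_T,f)+\langle y,f\rangle_{\LL}+\langle h,z\rangle_{\LL}+\langle H,Z\rangle_{\LL}
=\langle y-\widehat y,f\rangle_{\LL}.
\]
Taking $f=0$ and $z_T=y(T)$ gives $y(T)=0$. Taking $z_T=0$ and $f=y-\widehat y$
gives $y=\widehat y$.
\end{proof}

\section{Conclusion}

Both theorems rest on Lemma \ref{lem}. The hypothesis $xa'\leqslant Ka$ with $K<2$
gives positivity up to the degenerate endpoint, and the constant $N$ extends the
positivity of the gradient term across the control region.

The noise enters the Carleman estimate only through the It\^o correction
$\sigma\langle S\tilde g,\tilde g\rangle$. For backward equations the gradient part
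of this term has a favourable sign. For \eqref{FSDE} it is of lower order because
$c$ is Lipschitz in space, and this is the only use of that hypothesis.

\end{document}
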